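# Recurring STL Tasks for a Planar Single Integrator: NEXPTIME-Completeness on Bounded Horizons and Undecidability on Unbounded Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchesini, Liu, Lindemann and Dimarogonas plan under a fragment of Signal Temporal Logic (STL) with convex polyhedral predicates by fixing visit times and then solving a linear program. The fragment includes recurring tasks, which require a region to be revisited within a deadline. We show how hard it is to make any planner complete for these tasks. We construct one fixed list of convex polygons for a planar single integrator with a box input bound, a fixed initial state and no obstacles. Only the horizon and two binary-coded deadlines vary. Deciding whether positive robustness is attainable is then NP-complete for a unary horizon, NEXPTIME-complete for a binary horizon, and undecidable for an infinite horizon. The reductions use small robustness margins. If a margin written in binary is promised, the last two cases become PSPACE-complete. On a line, or with axis-parallel predicates, deciding whether recurring tasks can attain a given robustness is in PSPACE.

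## I. Introduction

Planning under general STL specifications is NP-hard and is commonly handled by mixed-integer programming [2]. To avoid this cost, Marchesini et al. [1] use convex predicates, exclude negation, and allow disjunction only at the top level. They fix the times at which each predicate must hold, compute a forward invariant time-varying polytope by linear programming, and sample trajectories inside it.

One feature that [1] adds to earlier barrier function encodings is the recurring task $G_{[0,T]}F_{[0,d]}\mu^h$, such as returning to a charger at least every $d$ seconds. It is handled by choosing a list of visit times in advance [1, Prop. 2 and Rule 4]. No completeness is claimed for this step. We ask whether a better choice of times, or any other method, can efficiently find a robust plan whenever one exists.

*Contributions:* We show that a planar robot with $\dot{\mathbf x}=\mathbf u$ and $\|\mathbf u\|_\infty\le1$ can be forced to simulate a universal machine by recurring tasks alone. The regions, the initial state and all but two deadlines are fixed. The other two deadlines are given in binary. Theorem 2 classifies the problem of deciding whether positive robustness is attainable.

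| Horizon $T$ | Complexity |
|---|---|
| unary | NP-complete |
| binary | NEXPTIME-complete |
| infinite | undecidable |
| binary or infinite, with a promised margin in binary | PSPACE-complete |

The first two rows lie within the setting of [1], while an infinite horizon extends it. For this robot, a fixed number of bounded tasks of the other types in [1] can be decided in polynomial time, so recurrence is what causes the hardness.

The construction rests on three observations. A deadline on a polygon with two slanted edges imposes an affine inequality between consecutive crossings. One further region makes the robot choose which inequalities apply in each round. Finally, storing each number together with its negative prevents the robot from cheating by slowing down. This last step makes the results hold for strictly positive robustness.

*Related work:* The strongest earlier bounds that we know for revisit deadlines concern point targets. Ho and Ouaknine [3] prove PSPACE-completeness for one vehicle in a finite metric space, and Fotakis et al. [4] prove it for pinwheel scheduling. In both, the number of targets is part of the input. The idea of passing information between rounds through deadlines is used in [3], with Boolean values. Here a fixed number of polygons carries unboundedly many bits. The hardness in [3] also holds for unary data, which we do not claim.

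Blondin et al. [5] study untimed temporal logic for systems that select their velocity from a finite set. Over bounded convex polytopes, they show that the fragment with $F$, $G$ and $\land$ is NP-complete. Their undecidability results use until, or disjunction under $G$, and we use neither. The recent planner [6] also includes recurring tasks over convex predicates, so our bounded-horizon lower bounds apply to its fragment.

Encoding stacks by real numbers and affine maps is standard [7], [8], and such arithmetic has been implemented geometrically in ray tracing [9]. Our PSPACE upper bounds adapt digitization [10].

*Organization:* Sections II and III give preliminaries and the problem. Section IV builds the tasks and turns computations into trajectories. Section V proves the converse. Section VI derives the complexity results, and Section VII concludes.

*Notation:* We write $[[n]]=\{1,\dots,n\}$. Vectors are bold, and planar points are $\mathbf x=(x,y)$. All data are rational and written in binary unless stated otherwise. We set $1/\infty=0$.

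## II. Preliminaries

Consider the system

$$\dot{\mathbf x}=\mathbf u,\qquad \|\mathbf u\|_\infty\le1,\qquad \mathbf x\in\mathbb X,\qquad \mathbf x(0)=\mathbf x_0,\tag{1}$$

where $\mathbb X\subset\mathbb R^n$ is a compact box. It is a special case of the controllable linear systems in [1]. Its trajectories are the curves $\zeta:[0,\infty)\to\mathbb X$ that start at $\mathbf x_0$ and are 1-Lipschitz in the $\infty$-norm.

### A. Signal Temporal Logic

A predicate $\mu^h$ is given by a minimum $h$ of finitely many affine functions. Its *region* is $\{\mathbf x\in\mathbb X\mid h(\mathbf x)\ge0\}$. The fragment of [1] consists of disjunctions of conjunctions of the tasks

$$F_{[a,b]}\mu^h,\quad G_{[a,b]}\mu^h,\quad F_{[a,b]}G_{[a',b']}\mu^h,\quad G_{[a,b]}F_{[a',b']}\mu^h,\tag{2}$$

with bounded intervals. In the last task we assume $b'>a'$, since otherwise it is a $G$ task.

The robustness of $\mu^h$ at time $t$ is $h(\zeta(t))$. The operators $F_{[a,b]}$ and $G_{[a,b]}$ take the maximum and minimum over $[t+a,t+b]$. Disjunction and conjunction are maximum and minimum. Let $\rho^\star(\phi)$ be the largest robustness of $\phi$ at time $0$ over all trajectories.

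A *recurring task* with horizon $T$ and deadline $d$ is $G_{[0,T]}F_{[0,d]}\mu^h$. We also allow $T=\infty$, using an infimum. By the Arzelà–Ascoli theorem, the trajectories form a compact set under locally uniform convergence. Robustness is continuous for finite $T$ and nonincreasing in $T$. Hence $\rho^\star$ is always attained, and its value for $T=\infty$ is the infimum of its values for finite $T$.

If $\zeta$ has nonnegative robustness for a recurring task, then

$$\zeta\text{ avoids the region on }(s,t),\quad 0\le s<T\quad\Longrightarrow\quad t-s\le d.\tag{3}$$

Otherwise $(s,t)$ would contain a closed window of length $d$ starting before $T$.

A *schedule* for $G_{[a,b]}F_{[a',b']}\mu^h$ is a sequence $\theta_1\le\theta_2\le\cdots$ with $\theta_1\in[a+a',a+b']$, gaps at most $b'-a'$, and last term at least $b+a'$. For $b=\infty$, the sequence must instead tend to infinity. The visit times in [1, Rule 4] form a schedule.

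**Proposition 1.** *The task $G_{[a,b]}F_{[a',b']}\mu^h$ has robustness at least $r$ on $\zeta$ if and only if $h(\zeta(\theta_q))\ge r$ along some schedule. For finite $b$, at most $2\lceil\frac{b-a}{b'-a'}\rceil+1$ terms are needed.*

*Proof.* See Appendix A. ∎

### B. Stack programs

Consider four stacks over the alphabet $[[m]]$, written with the top symbol first. An *instruction* assigns to each stack one operation: pop a specified symbol, or push a specified word of length $0$, $1$ or $2$. It is *legal* if every pop finds its symbol on top. A *program* is a list of $M$ instructions. A *run* is a sequence $c_0,c_1,\ldots\in[[M]]$ in which each instruction is legal when applied.

Set $B=8m+1$. Encode a stack by a number in $[0,1]$ through

$$v(\emptyset)=0,\qquad v(\gamma\omega)=\frac{8\gamma+v(\omega)}{B}.$$

Pushing $\gamma$ acts as $v\mapsto(v+8\gamma)/B$, and popping $\gamma$ acts as $v\mapsto Bv-8\gamma$. If the stack is empty or its top symbol differs from $\gamma$, then

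$$|Bv-8\gamma|\ge7.\tag{4}$$

We use eight *registers*. Register $2i-1$ holds the code of stack $i$, and register $2i$ holds its negative. Instruction $c$ updates register $j$ by

$$v_j\mapsto g_{j,c}v_j+e_{j,c},\qquad 0<g_{j,c}\le B,\quad |e_{j,c}|\le B.\tag{5}$$

The two registers of a stack have the same gain $g$ and opposite offsets $e$.

Let $\ell_i^k$ be the height of stack $i$ after $k$ steps of a run. The product of its gains from step $k'$ to step $k$ is $B^{\ell_i^{k'}-\ell_i^k}$. The *amplification* of an infinite run is

$$\Gamma=\sup_{i,k}\sum_{k'=0}^kB^{\ell_i^{k'}-\ell_i^k}\in[1,\infty].\tag{6}$$

Two stacks can simulate a tape [11]. We may therefore fix a universal nondeterministic two-stack machine $\mathcal A$. Given an input $\sigma$ that describes a nondeterministic Turing machine and a word, $\mathcal A$ simulates that machine branch by branch, with polynomial overhead in time and space.

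The transitions of $\mathcal A$ have the form $(q,o_1,o_2,q')$, where $q,q'$ are control states and $o_1,o_2$ are stack operations. It starts in state $q_0$ with stacks $\sigma\bot$ and $\bot$, where $\bot$ is a bottom marker. Its accepting state $q_a$ has no outgoing transition.

We turn $\mathcal A$ into a program, treating states as stack symbols. Each transition gives the instructions

$$(o_1,\ o_2,\ \text{pop }q,\ \text{push }q'),\qquad(o_1,\ o_2,\ \text{push }q',\ \text{pop }q).$$

With a new symbol $\sharp$, we add

$$(\text{push }\sharp,\ \text{push }\sharp,\ \text{pop }q_a,\ \text{push }q_a\sharp),\qquad(\text{push }\sharp,\ \text{push }\sharp,\ \text{push }q_a\sharp,\ \text{pop }q_a).$$

The initial stacks are $(\sigma\bot,\bot,q_0,\emptyset)$, and $v_j^0$ denotes the initial value of register $j$. This program, and hence $M$ and $B$, is fixed from now on.

**Proposition 2.** *For every input $\sigma$:*

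1. *If $\mathcal A$ accepts within $K$ steps with stack heights at most $S\ge1$, there is an infinite run with $\Gamma\le(K+4)B^S$.*
2. *If $\mathcal A$ has an infinite computation, there is an infinite run.*
3. *If $\mathcal A$ does not accept and all its computations have fewer than $K$ steps, there is no run of length $K$.*

*Proof.* Until acceptance, stacks 3 and 4 together hold exactly one symbol, the control state. Up to that point runs correspond to computations, which gives 2) and 3).

After acceptance, the two added instructions can alternate forever. Each stack then gains at least one symbol in any two consecutive steps, and loses at most one in a single step. Thus the terms of (6) with $k'>K$ sum to at most $\sum_{s\ge0}B^{1-\lfloor s/2\rfloor}\le3B$, where $K$ is taken to be the step of acceptance. Each of the other terms, of which there are at most $K+1$, is at most $B^S$. ∎

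## III. Problem Formulation

Without obstacles, Problem 1 of [1] has a solution exactly when $\rho^\star(\phi)>0$. We study this question for recurring tasks.

**Problem 1.** Given the system (1) and

$$\phi=\bigwedge_{l=1}^NG_{[0,T]}F_{[0,d_l]}\mu^{h_l},\qquad T\in\mathbb N\cup\{\infty\},\tag{7}$$

decide whether $\rho^\star(\phi)>0$.

We will map each input $\sigma$ to a formula $\phi_{\sigma,T}$ of this form, such that one round trip of the robot executes one instruction.

## IV. From Stack Programs to STL Tasks: Construction

### A. Regions and deadlines

**Example 1.** Suppose that a robot sweeps to the right at unit horizontal speed once every $\Pi$ time units. On sweep $k$ it follows the diagonal $y-x=z^k$. Consider the region

$$\lambda(y-x)\le x\le\beta+g\lambda(y-x),\qquad\lambda,g>0.$$

The time from leaving it on sweep $k$ to entering it on sweep $k+1$ is $\Pi-\beta+\lambda(z^{k+1}-gz^k)$. If the return trip misses the region, the deadline $\Pi-\beta+\lambda e$ enforces $z^{k+1}\le gz^k+e$. If the return trip touches the region, this long gap is split and the inequality is no longer imposed. □

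For $j\in[[8]]$, define

$$\alpha_j=100M(6B)^{j-1},\qquad\beta_j=5B\alpha_j,\qquad w=6B\alpha_8,$$

$$H=4w^2,\qquad L=10H,\qquad\lambda_j=4\alpha_j/H,\qquad z_j(x,y)=y-x-H+10j.$$

Then

$$\lambda_1\le\lambda_j\le\frac1{6Bw}.\tag{8}$$

Take $\mathbb X=[-4L,4L]^2$ and $\mathbf x_0=(-3L,H)$. Let $\phi_{\sigma,T}$ be the conjunction of the $N=8M+19$ recurring tasks in Table I. Each predicate function is the minimum of the slacks of the listed inequalities. An inequality with an absolute value counts as two affine inequalities.

**Table I.** Regions and deadlines, for $j\in[[8]]$ and $c\in[[M]]$.

| Region | Inequalities | Deadline |
|---|---|---|
| Left side $\mathcal R^-$ | $x\le-L$ | $4L+1$ |
| Right side $\mathcal R^+$ | $x\ge L$ | $4L+1$ |
| Selector $\mathcal S$ | $-10M-1\le x\le-9,\quad y\le-8$ | $11L/2$ |
| Check $\mathcal C_j$ | $\lvert x-2\alpha_j\rvert\le1,\quad\lvert z_j\rvert\le2$ | $11L/2$ |
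| Input $\mathcal I_j$ | $x\ge0,\quad y\ge H/2,\quad x\ge\alpha_j+\lambda_jz_j$ | $3L+\alpha_j+\lambda_jv_j^0$ |
| Update $\mathcal U_{j,c}$ | $\lvert x\rvert\le w,\quad y\ge\lvert x+10c\rvert,\quad\alpha_j+\lambda_jz_j\le x\le\beta_j+g_{j,c}\lambda_jz_j$ | $4L+\alpha_j-\beta_j+\lambda_je_{j,c}$ |

Only the deadlines of $\mathcal I_1$ and $\mathcal I_2$ depend on $\sigma$, and they are computable in polynomial time. The regions $\mathcal S$, $\mathcal C_j$ and $\mathcal U_{j,c}$ lie in the *strip* $|x|\le w$. Points of $\mathcal C_j$ have $y\ge H$, and (8) gives

$$\mathcal C_j\subseteq\mathcal I_j\cap\mathcal U_{j,c}\qquad\text{for all }c.\tag{9}$$

The intended motion shuttles between the two sides. Going right, the robot stays high and represents register $j$ by the value of $z_j$ over $[\alpha_j,\beta_j]$. Going left, it stays low and passes through the update regions near their tips $(-10c,0)$. It must also dip into $\mathcal S$. The dip makes it miss the regions of some instruction $c$, which activates that instruction on all eight registers.

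### B. From runs to trajectories

**Lemma 1.** *If there is an infinite run on $\sigma$ with amplification $\Gamma$, then $\rho^\star(\phi_{\sigma,T})\ge\varepsilon:=\lambda_1/(12\Gamma)$ for every $T\le\infty$.*

*Proof.* Let $v_j^k\in[-1,1]$ be the register values along the run $(c_k)$. Define

$$Z_j^0=v_j^0-\frac{6\varepsilon}{\lambda_j},\qquad Z_j^{k+1}=g_{j,c_k}Z_j^k+e_{j,c_k}-\frac{6\varepsilon}{\lambda_j}.\tag{10}$$

By (6) and (8), $0\le v_j^k-Z_j^k\le1/2$. Hence $|Z_j^k|\le3/2$. Also $\varepsilon<1/4$.

*The trajectory.* Move $x$ at unit speed from $-3L$ to $L+\varepsilon$, and then back and forth between $\pm(L+\varepsilon)$. The period is $\Pi=4L+4\varepsilon$. Rightward trip $k\ge0$ passes abscissa $x$ at time $3L+k\Pi+x$. The following leftward trip passes it at time $5L+2\varepsilon+k\Pi-x$.

On rightward trip $k$, start at height $H$ and set

$$y=H+x-10j+Z_j^k\qquad\text{for }x\in[\alpha_j-1,\beta_j+1].$$

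Join these pieces by segments and keep $y$ constant after the last one. Between pieces $j$ and $j+1$, the horizontal distance is $B\alpha_j-2$, and the rise is smaller than this by an amount in $[7,13]$. All slopes therefore lie in $[0,1]$, and $H\le y\le H+w$.

On the leftward trip, keep $y$ constant until $x=L/2$, and descend along a segment to $(0,1)$. Then follow

$$y=\min\{1,\ |x+10c_k|-9\}\qquad\text{for }-10M-10\le x\le0,$$

and finish with a segment to $(-L-\varepsilon,H)$. All slopes have absolute value at most $1$, so this is a trajectory of (1).

*The deadlines.* In this proof, a visit is a time at which the predicate function is at least $\varepsilon$. By Proposition 1, it suffices to bound the first visit and the later gaps by the deadline.

The sides are visited at the turning points, with period $\Pi\le4L+1$. The first visit to $\mathcal R^+$ is at $4L+\varepsilon$. The region $\mathcal R^-$ is visited throughout $[0,2L-\varepsilon]$ and again $\Pi$ later.

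The selector is visited at $(-10c_k,-9)$, and $\mathcal C_j$ is visited at $x=2\alpha_j$ on each rightward trip. Their first visits and gaps are at most $5L+w<11L/2$.

On rightward trip $k$, consider the abscissae

$$x^{\rm in}=\alpha_j+\lambda_jZ_j^k+\varepsilon,\qquad x^{\rm out}=\beta_j+g_{j,c}\lambda_jZ_j^k-\varepsilon.$$

They lie within $1$ of $\alpha_j$ and $\beta_j$, respectively, so $z_j=Z_j^k$ at both. Both are visits to $\mathcal U_{j,c}$, and the first is a visit to $\mathcal I_j$.

By (10), the visit to $\mathcal I_j$ on trip $0$ occurs $5\varepsilon$ before its deadline. This region is also visited at $x=L/2$ on each leftward trip, where $z_j<0$. The resulting gaps are less than $3L$, which is below its deadline.

The deadline of $\mathcal U_{j,c}$ is at least $4L-w$. This covers its first visit and the gap within each rightward trip. For the gap between trips $k$ and $k+1$, there are two cases.

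- If $c=c_k$, the time from $x^{\rm out}$ to the next $x^{\rm in}$ is
$$\Pi+\alpha_j-\beta_j+\lambda_j(Z_j^{k+1}-g_{j,c}Z_j^k)+2\varepsilon.$$
By (10), this equals the deadline.
- If $c\ne c_k$, the leftward trip passes through $(-10c,1)$. There $z_j\in[-H,-H/2]$, so $\lambda_jz_j\in[-4\alpha_j,-2\alpha_j]$. Consequently,
$$\alpha_j+\lambda_jz_j\le-\alpha_j\le-10c-1,\qquad\beta_j+g_{j,c}\lambda_jz_j\ge B\alpha_j.$$
This point is therefore a visit to $\mathcal U_{j,c}$. It splits the gap into two parts shorter than $3L$. ∎

## V. From Stack Programs to STL Tasks: Soundness

Throughout this section, let $K\ge1$ and $T\ge6L(K+2)$. Let $\zeta=(x,y)$ be any trajectory with nonnegative robustness for $\phi_{\sigma,T}$. A visit now means membership in a region. We write $z_j(t)$ for $z_j(\zeta(t))$ and extract a run of length $K$ from $\zeta$.

### A. Passes and wasted time

Set $\tau_0=0$. Let $\tau_{p+1}$ be the first time after $\tau_p$ at which $\zeta$ visits $\mathcal R^+$ if $p$ is even, or $\mathcal R^-$ if $p$ is odd. *Pass $p$* is the interval $[\tau_p,\tau_{p+1}]$.

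The speed bound and (3) give $4L\le\tau_1\le4L+1$. Suppose that $p\ge1$ and $\tau_p<T$. The last visit to the opposite side before $\tau_p$ occurs no later than $\tau_p-2L$. Applying (3) to that side gives

$$2L\le\tau_{p+1}-\tau_p\le2L+1.$$

By induction, passes $0,\dots,2K$ exist and end by time $6L(K+1)<T$. We use only these passes.

Define the *waste* $W$ by $W(0)=0$ and $\dot W=1-(-1)^p\dot x$ on pass $p$. It is nondecreasing and grows by at most $1$ on each pass. For $t$ in pass $2k$,

$$t=(4k+3)L+x(t)+W(t).\tag{11}$$

For $s,t$ in any common pass,

$$|t-s|\le|x(t)-x(s)|+1.\tag{12}$$

On an even pass, $\dot z_j-\dot W=\dot y-1\le0$ almost everywhere. Thus

$$z_j-W\text{ is nonincreasing on each even pass.}\tag{13}$$

### B. Selecting an instruction

**Lemma 2.** *Each even pass visits every $\mathcal C_j$. For each $k<K$, there is $c_k\in[[M]]$ such that pass $2k+1$ misses all the regions $\mathcal U_{j,c_k}$, $j\in[[8]]$.*

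*Proof.* By (12), the heights of two points in the strip on one pass differ by at most $2w+1<H/2$. A pass that visits $\mathcal S$ therefore has no point in the strip with $y\ge H/2$. In particular, it visits no $\mathcal C_j$.

Each of $\mathcal S,\mathcal C_1,\dots,\mathcal C_8$ is visited in at least one of any two consecutive passes $p,p+1$. Otherwise the region would be avoided on $(\tau_p-L+w,\tau_{p+2}+L-w)$ if $p\ge1$, or on $(0,\tau_2)$ if $p=0$. These intervals have length at least $6L-2w>11L/2$, contrary to (3).

The region $\mathcal I_1$ is visited by time $3L+\alpha_1+1<\tau_1$. At that visit, $0\le x\le\alpha_1+1$ and $y\ge H/2$. Hence pass $0$ misses $\mathcal S$, and pass $1$ visits it. Passes $0$ and $2$ must then visit every $\mathcal C_j$, so pass $2$ misses $\mathcal S$. Repeating the argument shows that all odd passes visit $\mathcal S$ and all even passes visit every $\mathcal C_j$.

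Let $t^*$ be a visit to $\mathcal S$ in pass $2k+1$. Choose $c_k$ with $|x(t^*)+10c_k|\le5$. Throughout this pass, (12) gives

$$y(t)\le-8+|t-t^*|\le-7+|x(t)-x(t^*)|\le|x(t)+10c_k|-2.$$

This violates an inequality shared by all the regions $\mathcal U_{j,c_k}$. ∎

### C. Legality of the selected instructions

By (13), the robot can raise a register by wasting time. We cannot forbid waste, because a trajectory with positive robustness overshoots both sides. However, time wasted while crossing one register's region counts against the deadline of its partner. The next proof shows that this loss outweighs the gain.

**Lemma 3.** *The sequence $c_0,\dots,c_{K-1}$ is a run on $\sigma$.*

*Proof.* Define $v_j^k$ by applying the maps (5) of $c_0,\dots,c_{k-1}$ to $v_j^0$, whether or not the instructions are legal. For odd $j$, we have $v_{j+1}^k=-v_j^k$. By (4), a first illegal instruction would produce a value of magnitude at least $7$. It therefore suffices to show $|v_j^k|<7$ for all $k\le K$.

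*Entry and exit times.* Choose $c_K$ arbitrarily. Within pass $2k$, let $t^{\rm out}_{j,k}$ be the last visit to $\mathcal U_{j,c_k}$. Let $t^{\rm in}_{j,k}$ be the first visit to $\mathcal U_{j,c_{k-1}}$ if $k\ge1$, or to $\mathcal I_j$ if $k=0$. By Lemma 2 and (9), these times exist and $[t^{\rm in}_{j,k},t^{\rm out}_{j,k}]$ contains a visit to $\mathcal C_j$.

At both times the robot is in the strip. For $t^{\rm in}_{j,0}$, this follows from the deadline of $\mathcal I_j$, which gives $0\le x\le\alpha_j+1$. Since $z_j(t)$ is 2-Lipschitz, (12) yields $|z_j|\le2+2(2w+1)\le6w$ at both times. By (8),

$$x(t^{\rm in}_{j,k})\ge\alpha_j-1,\qquad x(t^{\rm out}_{j,k})\le\beta_j+1.$$

As $\alpha_{j+1}-\beta_j>3$, equation (11) implies

$$t^{\rm out}_{j,k}<t^{\rm in}_{j+1,k}\qquad(j\le7).\tag{14}$$

*Register inequalities.* Put

$$Z_j^k=z_j(t^{\rm in}_{j,k}),\qquad\delta_j^k=W(t^{\rm out}_{j,k})-W(t^{\rm in}_{j,k})\in[0,1].$$

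Apply (13) at the exit time and at the visit to $\mathcal C_j$. This gives

$$z_j(t^{\rm out}_{j,k})\le Z_j^k+\delta_j^k,\qquad Z_j^k+\delta_j^k\ge-2.\tag{15}$$

The deadline of $\mathcal I_j$, its slanted edge and (11) give

$$Z_j^0\le v_j^0-W(t^{\rm in}_{j,0})/\lambda_j.\tag{16}$$

For $k<K$, Lemma 2 shows that $\mathcal U_{j,c_k}$ is avoided between $s=t^{\rm out}_{j,k}$ and $t=t^{\rm in}_{j,k+1}$. By (3) and (11),

$$x(t)-x(s)+W(t)-W(s)\le\alpha_j-\beta_j+\lambda_je_{j,c_k}.$$

Its two slanted edges give $x(t)\ge\alpha_j+\lambda_jZ_j^{k+1}$ and $x(s)\le\beta_j+g_{j,c_k}\lambda_jz_j(s)$. Using (15), we obtain

$$Z_j^{k+1}\le g_{j,c_k}(Z_j^k+\delta_j^k)+e_{j,c_k}-\frac{W(t^{\rm in}_{j,k+1})-W(t^{\rm out}_{j,k})}{\lambda_j}.\tag{17}$$

*Pairing the registers.* Fix an odd $j$. By (14), the entry-to-exit intervals of registers $j$ and $j+1$ alternate in time. Therefore

$$\begin{aligned}
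W(t^{\rm in}_{j+1,0})&\ge\delta_j^0,\\
W(t^{\rm in}_{j,k+1})-W(t^{\rm out}_{j,k})&\ge\delta_{j+1}^k,\\
W(t^{\rm in}_{j+1,k+1})-W(t^{\rm out}_{j+1,k})&\ge\delta_j^{k+1}.
\end{aligned}$$

Define

$$P_k=Z_j^k+\delta_j^k-v_j^k,\qquad Q_k=Z_{j+1}^k+v_j^k.$$

By (8), both $1/\lambda_j$ and $1/\lambda_{j+1}$ are at least $3B$. Thus (16) gives $P_0\le\delta_j^0$ and $Q_0\le-3B\delta_j^0$. Writing $g=g_{j,c_k}\in(0,B]$, we get from (17)

$$\begin{aligned}
P_{k+1}&\le gP_k-3B\delta_{j+1}^k+\delta_j^{k+1},\\
Q_{k+1}&\le gQ_k+B\delta_{j+1}^k-3B\delta_j^{k+1}.
\end{aligned}$$

Add these inequalities with weights $(3,1)$, and then with weights $(1,3)$. In both sums, every waste term has a nonpositive coefficient. By induction,

$$3P_k+Q_k\le0,\qquad P_k+3Q_k\le0\qquad(0\le k\le K).$$

On the other hand, (15) gives $P_k\ge-2-v_j^k$ and $Q_k\ge-3+v_j^k$. Substitution yields $-9/2\le v_j^k\le11/2$, as required. ∎

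Since $\rho^\star$ is attained, Proposition 2 and Lemmas 1 and 3 give the following.

**Theorem 1.** *For every input $\sigma$:*

1. *If $\mathcal A$ accepts within $K$ steps with stack heights at most $S\ge1$, then for all $T\le\infty$,*
$$\rho^\star(\phi_{\sigma,T})\ge\frac{\lambda_1}{12(K+4)B^S}.$$
2. *If $\mathcal A$ has an infinite computation, then $\rho^\star(\phi_{\sigma,T})\ge0$ for all $T\le\infty$.*
3. *If $\mathcal A$ does not accept and all its computations have fewer than $K$ steps, then $\rho^\star(\phi_{\sigma,T})<0$ for all $T\ge6L(K+2)$.*

## VI. The Complexity of Planning

### A. Upper bounds

Both propositions below hold for (1) in any dimension. For a bounded formula, let $\nu$ be the sum of $\lceil(b-a)/(b'-a')\rceil$ over its $GF$ tasks. This is the least number of visits prescribed by [1, Rule 4].

**Proposition 3.** *For the fragment (2), the questions $\rho^\star>r$ and $\rho^\star\ge r$ are decidable in nondeterministic time polynomial in the input length and $\nu$. In particular, they are in NEXPTIME. For a fixed number of tasks, none of type $GF$, they are in P.*

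*Proof.* See Appendix B. ∎

**Proposition 4.** *For formulas (7), with $T$ binary or infinite, polynomial space suffices:*

1. *to distinguish $\rho^\star\ge\varepsilon$ from $\rho^\star\le0$, given $\varepsilon>0$ in binary;*
2. *to decide $\rho^\star\ge r$ if each affine piece of each predicate depends on only one coordinate, and in particular if $n=1$.*

*Proof.* See Appendix C. ∎

### B. Main result

**Theorem 2.** *There are a square $\mathbb X\subset\mathbb R^2$, an initial state, predicates $h_1,\dots,h_N$ and deadlines $d_3,\dots,d_N$, all fixed, with the following property. Problem 1, with inputs $T$ and binary-coded rationals $d_1,d_2\ge1$, is:*

1. *NP-complete if $T$ is given in unary;*
2. *NEXPTIME-complete if $T$ is given in binary;*
3. *undecidable if $T=\infty$;*
4. *PSPACE-complete, for binary $T$ or for $T=\infty$, if the input also includes $\varepsilon>0$ in binary with the promise that $\rho^\star\ge\varepsilon$ or $\rho^\star<0$.*

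*The lower bounds in 1)–3) apply to every always-halting procedure that answers correctly whenever $\rho^\star\ne0$. For $T=\infty$, deciding $\rho^\star\ge0$ is $\Pi^0_1$-complete.*

*Proof.* Use Table I, listing $\mathcal I_1$ and $\mathcal I_2$ first. Propositions 3 and 4 give the upper bounds in 1), 2) and 4), since $\nu=O(T)$.

For 1) and 2), take a language in NP or NEXPTIME. Choose a machine for it whose branches all halt within the corresponding time bound. Let $\sigma$ describe this machine and a given word. All computations of $\mathcal A$ on $\sigma$ have fewer than $K$ steps, where $K$ is polynomial or exponential in a polynomial of $|\sigma|$, respectively. Set $T=6L(K+2)$, which has polynomial length in the respective encoding. By Theorem 1, $\rho^\star>0$ for members of the language and $\rho^\star<0$ for nonmembers.

For 4), use a deterministic polynomial-space machine that always halts. Then $S$ and $\log K$ are polynomial. Take $\varepsilon=\lambda_1/(12(K+4)B^S)$, which has polynomially many bits, and take $T=6L(K+2)$ or $T=\infty$.

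For 3), we use the standard fact that no decidable set contains all accepting pairs of a deterministic machine and a word while excluding all pairs that halt and reject [12]. Theorem 1 maps the former to $\rho^\star>0$ and the latter to $\rho^\star<0$.

Finally, consider deterministic machines that reject whenever they halt. By Theorem 1, $\rho^\star(\phi_{\sigma,\infty})\ge0$ exactly when the machine runs forever. This proves $\Pi^0_1$-hardness. For membership, $\rho^\star\ge0$ holds at $T=\infty$ exactly when it holds at every finite $T$, and each finite case is decidable. ∎

Theorem 2 and Proposition 3 show that the whole fragment of [1] is NEXPTIME-complete for the system (1). By Proposition 4, the undecidability of $\rho^\star\ge0$ needs both a second dimension and edges that are not axis-parallel.

### C. Consequences for planners

**Corollary 1.** *For the fixed regions of Theorem 2:*

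1. *Unless P = NP, no algorithm polynomial in $T$ and the bit length of the deadlines can choose schedules that admit positive robustness whenever $\rho^\star>0$.*
2. *For binary $T$, the property $\rho^\star>0$ has no sound and complete system of polynomial-size certificates checkable in polynomial time. Nor can one construct in polynomial time a mixed-integer linear program that is feasible when $\rho^\star>0$ and infeasible when $\rho^\star<0$.*
3. *For $T=\infty$, no computable function of the input length bounds $1/\rho^\star$ over the instances with $\rho^\star>0$.*

*Proof.* For fixed schedules, the linear program in Appendix B computes the best robustness. An algorithm as in 1) would therefore solve an NP-complete problem in polynomial time.

Either construction in 2) would put NEXPTIME inside NP, since mixed-integer feasibility is in NP. This contradicts the nondeterministic time hierarchy theorem [13].

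A bound as in 3) would supply an $\varepsilon$ for Proposition 4 and make Problem 1 decidable. ∎

Part 1) locates the obstruction for the method of [1] in the choice of visit times. It remains even if the invariant set and the sampler are replaced by an exact solver. Parts 2) and 3) need no complexity assumption.

## VII. Conclusion

Recurring visits to a fixed list of convex polygons suffice to make a planar single integrator simulate a universal machine. This determines the complexity of the fragment of [1] for single integrators with box constraints, and gives lower bounds for every class of linear systems containing them.

These are worst-case limits on completeness, and they do not affect the soundness of [1]. The number of regions is constant but large, the initial state is prescribed, and the margins shrink with the time and memory of the simulated machine. We do not determine the least number of regions needed, or the complexity when the initial state is free.

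## Appendix

### A. Proof of Proposition 1

Let $d=b'-a'$ and $V=\{t\mid h(\zeta(t))\ge r\}$, which is closed. Robustness at least $r$ means that $V$ meets $[t+a',t+b']$ for every $t\in[a,b]$. Given a schedule in $V$, its first term that is at least $t+a'$ lies in this window.

Conversely, choose $\theta_1\in V\cap[a+a',a+b']$. Suppose that $\theta_q<b+a'$. Then $V$ meets $[\theta_q+\eta,\theta_q+\eta+d]$ for all small $\eta>0$. By closedness, it meets $(\theta_q,\theta_q+d]$. Let $\theta_{q+1}$ be its largest point there.

Maximality gives $\theta_{q+2}>\theta_q+d$ whenever that term is defined. The sequence thus reaches $b+a'$ within $2\lceil(b-a)/d\rceil+1$ terms, or tends to infinity if $b=\infty$. ∎

### B. Proof of Proposition 3

Guess a disjunct. Each of its tasks has robustness at least $r'$ exactly when its predicate function is at least $r'$ on a suitable list of time intervals:

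- for $F$, one point of $[a,b]$;
- for $G$, the interval $[a,b]$;
- for $FG$, an interval $[\theta+a',\theta+b']$ with $\theta\in[a,b]$;
- for $GF$, the points of a schedule, of length bounded by Proposition 1.

All conditions on the endpoints are linear. Guess the schedule lengths and the order of all endpoints, and label the endpoints $t_1\le t_2\le\cdots$, with $t_0=0$. Introduce a position $\mathbf x_q\in\mathbb X$ for each $q\ge1$.

Maximize $r'$ over times and positions, subject to the endpoint conditions, the guessed order, and

$$\|\mathbf x_{q+1}-\mathbf x_q\|_\infty\le t_{q+1}-t_q.$$

Also require $h_l(\mathbf x_q)\ge r'$ whenever $q$ lies between the indices of the endpoints of an interval of task $l$, inclusive. This is a linear program of size polynomial in the input length and $\nu$.

Every trajectory of robustness $r'$ gives a feasible point for some guess. Conversely, linear interpolation of a feasible point has robustness at least $r'$, because each $h_l$ is concave. Thus $\rho^\star$ is the largest optimum over the finitely many guesses. With a fixed number of tasks and no $GF$ task, the number of guesses is constant. ∎

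### C. Proof of Proposition 4

Choose $\Delta>0$, with polynomially many bits, such that the deadlines, any finite horizon, and all coordinates of $\mathbf x_0$ and of the corners of $\mathbb X$ are multiples of $\Delta$. We round a trajectory to this grid one coordinate at a time. Rescale so that $\Delta=1$.

On $[k,k+1)$, a 1-Lipschitz coordinate $f$ takes at most one integer value. Let $f_k$ be that value if it exists. Otherwise, let $f_k$ be the common floor of the values of $f$ there. In both cases, $f_k$ is the floor or ceiling of $f(t)$ for every $t\in[k,k+1)$.

By continuity, $|f_k-f(k+1)|\le1$. If $f(k+1)$ is an integer, it equals $f_{k+1}$. If it is not, both $f_k$ and $f_{k+1}$ are its floor or ceiling. Hence $|f_{k+1}-f_k|\le1$. Interpolation gives a grid trajectory in $\mathbb X$ starting at $\mathbf x_0$.

Rounding all times of a schedule down to the grid gives another schedule. In the original units, the grid position at each rounded time is within $\Delta$ of the original visit position. It also lies in every box with grid corners that contains that position.

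For 1), refine $\Delta$ so that a displacement of $\infty$-norm $\Delta$ changes each predicate function by at most $\varepsilon/2$. Search for a grid trajectory with grid schedules on which $h_l\ge\varepsilon/2$. One exists if $\rho^\star\ge\varepsilon$, and none exists if $\rho^\star\le0$.

For 2), refine $\Delta$ so that the corners of the boxes $\{\mathbf x\in\mathbb X\mid h_l(\mathbf x)\ge r\}$ lie on the grid. Rounding then preserves robustness at least $r$, so we search with threshold $r$.

In either case, guess the grid trajectory step by step. Store its position and the time since the last visit to each region, which may not exceed the deadline while that schedule is unfinished. For finite $T$, also store the current time. For $T=\infty$, look for a reachable cycle of stored states. This uses polynomial space, and nondeterministic polynomial space equals PSPACE [13]. ∎
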